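# Scaling Laws of SignSGD with Mislabeled Data: When Does a Larger Model Hurt?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many wrong labels the scaling law of signSGD can absorb in the power-law random features (PLRF) model. Each training label is replaced, with probability $\varepsilon$, by the label of an unrelated example. We find an all-or-nothing transition at $\varepsilon_c=M^{-\alpha}\operatorname{Tr}H$, where $M$ is the model size and the feature covariance $H$ has eigenvalues $j^{-2\alpha}$. Below $\varepsilon_c$, the long-run risk at small learning rates is of the order of the approximation error. Above it, the risk is of order $(\varepsilon/\varepsilon_c)^{2/3}$. Both statements hold up to a factor $(\log M)^{1/4}$ in $\varepsilon$. Thus, for $\alpha>1/3$, an arbitrarily small fixed fraction of wrong labels makes the risk *grow* polynomially with model size.

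For $\alpha>1/2$ and target decay $\beta<1/2$, we also prove a two-sided law for the run-averaged risk in model size, steps and learning rate. It contains a term that increases with training time, although no sample is reused. This term lowers the compute-optimal slope from $\frac{2\alpha+2\beta-1}{2\alpha+1}$ to $\frac{2\alpha+2\beta-1}{4\alpha+1}$. All proofs concern the discrete algorithm itself.

## 1 Introduction

Scaling laws predict that loss falls as a power of model size and training time. The PLRF model is a standard setting in which to derive them (Paquette et al., 2024; Lin et al., 2024). Kim, Song and Yun (2026) obtained the law for signSGD, a tractable stand-in for Adam. For $\alpha>1/2$ and $\beta<1/2$, which they call Phase Aa, their risk after $N$ steps at learning rate $\gamma_0$ is

$$
M^{-a}+(\sqrt M N\gamma_0)^{-2a/b}+\gamma_0^2M,\qquad a:=2\alpha+2\beta-1,\quad b:=2\alpha-2\beta+1. \tag{1}
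$$

In every phase, their law says that a long run with a small learning rate ends at the approximation error. Its derivation replaces an arcsine in the mean update by its linear part. With exact labels, or with independent Gaussian label noise, the two versions of the update vanish at the same point.

Real data sets also contain examples paired with the wrong label. One might expect signSGD to tolerate these well, because no example can move a parameter by more than the learning rate. We therefore ask: *how many wrong labels can the scaling law of signSGD absorb?*

### 1.1 Our Contribution

1. We locate the breakdown point and determine the long-run risk on both sides of it (Theorem 1). The breakdown point tends to zero with model size exactly when $\alpha>1/3$.
2. We prove the counterpart of (1) for a small fixed fraction of wrong labels, and obtain its compute-optimal exponents (Theorem 2).
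3. We extend the lower bound to the last iterate under a class of schedules that includes warmup-stable-decay, for every run whose average risk is below a small constant (Theorem 3).

### 1.2 Related Work

**Scaling Laws of SignSGD.** The closest work is Kim et al. (2026), whose model and form of the drift we use. Xiao et al. (2024) derive risk curves for well-conditioned covariances. Wang et al. (2026) obtain a law for general schedules and batch sizes from an SDE with diagonal features. The label noise in these regression models is additive and independent of the features, and their laws have no term of the kind found here.

**Bias of Sign Methods.** Sign-based adaptive filters can be unstable for particular inputs (Dasgupta and Johnson, 1986; Sethares et al., 1988). SignSGD follows the coordinatewise median of the gradient and can miss the minimizer (Karimireddy et al., 2019; Chen et al., 2020; Safaryan and Richtárik, 2021). The existence of a bias is thus known. To our knowledge, its polynomial amplification by model size, the threshold and the exponents are new.

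**Robust Regression and Interpolation.** Pesme and Flammarion (2020) show that taking the sign of the residual alone tolerates any fraction below one of oblivious additive outliers. Their objective, the Gaussian-smoothed absolute loss, is our Lyapunov function. Our mechanism is related to the rapid norm growth of interpolators under power-law spectra (Wang, Sonthalia and Hu, 2024), with rows of the sketch in the role of samples. We also use the linear estimator of one-bit compressed sensing (Plan and Vershynin, 2013).

## 2 Problem Setup

### 2.1 Notation

We write $\|v\|_H=\|H^{1/2}v\|$, and $e_j$ for the standard basis. Subscripts $B$, $\le n$ and $>n$ keep the indicated coordinates of a vector, or columns of a matrix, and set the rest to zero.

Positive constants $c,C$ may change between occurrences, and $\asymp$ means equality up to such constants. They depend only on $\alpha,\beta$ and on $r_0,r_1$ below. In Theorems 2 and 3 they may also depend on $\varepsilon$. The symbol $o(1)$ refers to $M\to\infty$.

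### 2.2 Model

Let $x\sim\mathcal N(0,H)$ with $H=\operatorname{diag}(j^{-2\alpha})_{j\le d}$, where $\alpha>0$ and $\alpha\ne1/2$. The target is $w_j^*=c_*j^{-\beta}$, and we assume $a>0$. The factor $c_*\asymp1$ normalizes $\|w^*\|_H=1$.

The sketch $S\in\mathbb R^{M\times d}$ has rows $s_i^{\mathsf T}/\sqrt M$, with independent $s_i\sim\mathcal N(0,I_d)$. We assume $d\ge r_0M$ for a fixed $r_0>1$, and also $d\le r_1M$ if $\alpha<1/2$. Define

$$
K=SHS^{\mathsf T},\qquad L(\theta)=\|S^{\mathsf T}\theta-w^*\|_H^2,\qquad \mathcal A=\min_\theta L(\theta).
$$

Thus $L$ is the risk on clean data, $L(0)=1$, and $\mathcal A$ is the approximation error.

**Wrong labels.** Step $k$ uses a fresh $x_k$. Independently, its label is $y_k=\langle x_k,w^*\rangle$ with probability $1-\varepsilon$. Otherwise it is $\langle x_k',w^*\rangle$, for an independent copy $x_k'$. Throughout, $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\in(0,1/4]$ is a sufficiently small constant.

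**SignSGD.** Starting from $\theta_0=0$, with deterministic learning rates $\gamma_k>0$,

$$
\theta_{k+1}=\theta_k-\gamma_k\sigma_k\operatorname{sign}(Sx_k),\qquad \sigma_k=\operatorname{sign}(\langle Sx_k,\theta_k\rangle-y_k).
$$

### 2.3 Representation of the Results

Put $\eta_k=\sqrt M\gamma_k$ and $t=\sum_{k<N}\eta_k$. We measure the last-iterate risk and the run-averaged risk by

$$
R_N=\Big(\mathbb E\sqrt{L(\theta_N)}\Big)^2,\qquad
\bar R_N=\Big(\frac1t\sum_{k<N}\eta_k\,\mathbb E\sqrt{L(\theta_k)}\Big)^2 .
$$

Expectations over training are conditional on $S$. Lower bounds on $R_N$ also apply to $\mathbb EL(\theta_N)$.

A statement holds *for a typical sketch* if, for all large $M$, it holds on an event of $S$-probability at least $0.99$. The event does not depend on $N$ or on the learning rates.

## 3 Analyzing SignSGD with Wrong Labels

For a parameter $\theta$, define

$$
w=S^{\mathsf T}\theta,\qquad u=w-w^*,\qquad \ell=\|u\|_H,\qquad \ell'=(1+\|w\|_H^2)^{1/2}.
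$$

Here $\ell$ and $\ell'$ are the standard deviations of the residual under a correct label and a wrong label. The following vectors lie in the unit ball:

$$
h=H^{1/2}u/\ell,\qquad h'=H^{1/2}w/\ell',\qquad \zeta=(1-\varepsilon)h+\varepsilon h',\qquad h^*=H^{1/2}w^*.
$$

Let $\tau=\sqrt{\operatorname{Tr}H}\ge1$. For a row $s$, set $\hat s=H^{1/2}s/\|s\|_H$ and

$$
\nu=\|s\|_H/\tau,\quad \rho=\langle\hat s,h\rangle,\quad \rho'=\langle\hat s,h'\rangle,\quad \bar\rho=\langle\hat s,\zeta\rangle,\quad p=\langle\hat s,h^*\rangle .
$$

For a function $f$ of a row, $\mathrm P_Mf=M^{-1}\sum_if(s_i)$, and $\mathrm Pf$ is its mean under $\mathcal N(0,I_d)$.

**Drift.** Centered jointly Gaussian variables with correlation $\rho$ have sign correlation $\frac2\pi\arcsin\rho$. Hence, exactly,

$$
\mathbb E[\theta_{k+1,i}-\theta_{k,i}\mid\theta_k]=-\tfrac2\pi\gamma_kF(s_i),\qquad
F=\bar\rho+(1-\varepsilon)\phi(\rho)+\varepsilon\phi(\rho'). \tag{2}
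$$

Here $\phi(z)=\arcsin z-z=\sum_{k\ge1}\phi_kz^{2k+1}$. The coefficients are positive, $\phi_1=1/6$, and $\sum_k\phi_k=\pi/2-1<1$.

**Lyapunov function.** Let $V=(1-\varepsilon)\ell+\varepsilon(\ell'-\sqrt2)$, a convex function of $\theta$. We have $|\ell'-\sqrt2|\le\ell\le\sqrt2\,\ell'$, and

$$
(1-2\varepsilon)\ell\le V\le\ell,\qquad \partial_iV=\tau\,\nu(s_i)\bar\rho(s_i)/\sqrt M. \tag{3}
$$

Finally, define

$$
\mathcal G=\mathrm P_M(\nu\bar\rho^2),\qquad m=(1-\varepsilon)\ell'+\varepsilon\ell,\qquad \kappa=(1-\varepsilon)/m.
$$

Then $0<\kappa\le1$ and $\kappa\asymp(1+\ell)^{-1}$.

## 4 Main Results

### 4.1 Breakdown Point and Long-Run Risk

Let $\varepsilon_c=M^{-\alpha}\operatorname{Tr}H$. Put $\Lambda=1$ if $\alpha<1/2$, and $\Lambda=(\log M)^{1/4}$ if $\alpha>1/2$.

**Theorem 1.** *For a typical sketch, the following hold for every $\varepsilon\le\varepsilon_0$ and every constant learning rate $\gamma_0\le M^{-C}$.*

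*(a) If $\varepsilon\le c\,\varepsilon_c/\Lambda$, then*

$$
\mathcal A\le\liminf_{N\to\infty}R_N\le\limsup_{N\to\infty}R_N\le C\mathcal A .
$$

*(b) If $\varepsilon\ge C\varepsilon_c$, then*

$$
c\,(\varepsilon/\varepsilon_c)^{2/3}\le\liminf_{N\to\infty}R_N\le\limsup_{N\to\infty}R_N\le C\,(\Lambda\varepsilon/\varepsilon_c)^{2/3}.
$$

**Interpretation.** When $\alpha>1/3$, multiplying $\varepsilon$ by $C\Lambda$ takes signSGD from the best risk in the model, up to a constant, to a risk worse than that of the zero predictor. A smaller learning rate does not help.

*Table 1. Consequences of Theorem 1.*

| Feature decay | Order of $\varepsilon_c$ | Long-run risk for small fixed $\varepsilon>0$ |
|---|---|---|
| $\alpha\le1/3$ | $M^{1-3\alpha}$ | $\mathcal A$ |
| $1/3<\alpha<1/2$ | $M^{1-3\alpha}$ | $M^{2\alpha-2/3}$ |
| $\alpha>1/2$ | $M^{-\alpha}$ | $M^{2\alpha/3}$, up to $(\log M)^{1/6}$ |

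**Comparison.** The regression function remains linear, since $\mathbb E[y\mid x]=(1-\varepsilon)\langle x,w^*\rangle$. The least-squares solution, which small-step SGD approaches, therefore has risk $\mathcal A+\varepsilon^2(1-\mathcal A)$.

Linearizing the arcsine also removes the breakdown. Dropping $\phi$ from (2) leaves $F=\bar\rho$. By (3), this drift vanishes only at minimizers of $V$, where $L\le\mathcal A/(1-2\varepsilon)^2$. The breakdown is due entirely to the nonlinear part of the arcsine.

### 4.2 Loss Formula and Compute-Optimal Result for Constant Learning Rate

**Theorem 2.** *Let $\alpha>1/2$ and $\beta<1/2$, and fix $\varepsilon\in(0,\varepsilon_0]$. For a typical sketch, every $N\ge1$ and every constant $\gamma_0\le M^{-1/2}$,*

$$
\min\{1,\bar R_N\}\asymp\min\Big\{1,\ \underbrace{(\sqrt MN\gamma_0)^{-2a/b}}_{\text{drift}}+\underbrace{\gamma_0^2M}_{\text{noise}}+\underbrace{(\sqrt MN\gamma_0)^2M^{-\frac{4\alpha}{2\alpha+1}}}_{\text{wrong labels}}\Big\}. \tag{4}
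$$

*The lower bound holds for all $\beta<\alpha+1/2$.*

**Comparison.** In Phase Aa we have $a<b$, so averaging the square root of (1) over a run changes it only by a constant factor. Formulas (1) and (4) can thus be compared directly. Their drift and noise terms agree. The approximation error is hidden under a new term that grows with $N$.

To optimize (4) at compute $\mathfrak f=MN$, write

$$
J=M^{1/(2\alpha+1)}.
$$

The three terms are $t^{-2a/b}$, $(t/N)^2$ and $t^2J^{-4\alpha}$. Because $a+b=4\alpha$, the first and third sum to at least $J^{-a}$, and the first and second sum to at least $N^{-a/(2\alpha)}$. Also $\min\{J,N^{1/(2\alpha)}\}\le\mathfrak f^{1/(4\alpha+1)}$. All these bounds are attained in order at $N\asymp J^{2\alpha}$ and $t\asymp J^{b/2}$, which gives Table 2.

*Table 2. Compute-optimal scaling in Phase Aa with a constant learning rate.*

| Labels | $\gamma_0^\star$ | $M^\star$ | Risk |
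|---|---|---|---|
| Exact (Kim et al., 2026) | $M^{-(\alpha+\beta)}$ | $\mathfrak f^{\frac1{2\alpha+1}}$ | $\mathfrak f^{-\frac{2\alpha+2\beta-1}{2\alpha+1}}$ |
| Fixed $\varepsilon\in(0,\varepsilon_0]$ | $M^{-\frac{2\alpha+\beta}{2\alpha+1}}$ | $\mathfrak f^{\frac{2\alpha+1}{4\alpha+1}}$ | $\mathfrak f^{-\frac{2\alpha+2\beta-1}{4\alpha+1}}$ |

The optimal allocation reverses, from $M^\star\ll N^\star$ with exact labels to $M^\star\gg N^\star$ with wrong ones. The exact-label prescription has $t\asymp M^{b/2}$, and $b>2\alpha>\frac{4\alpha}{2\alpha+1}$. By (4), following it on mislabeled data gives a run-averaged risk that does not tend to zero.

### 4.3 Effect of Scheduling

Call a schedule *admissible* if $\eta_0+\sum_{k\ge1}(\eta_k-\eta_{k-1})_+\le1$. This includes constant, linear, cosine and warmup-stable-decay schedules with peak at most $M^{-1/2}$, the maximal learning rate of Kim et al. for $\alpha>1/2$.

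**Theorem 3.** *Let $\alpha>1/2$ and $\beta<\alpha+1/2$, and fix $\varepsilon\in(0,\varepsilon_0]$. For a typical sketch, every admissible run with $\bar R_N\le c$ satisfies*

$$
R_N\ge c\big[(1+t)^{-2a/b}+\eta_{N-1}^2+t^2J^{-4\alpha}\big].
$$

*In particular, $R_N\ge cM^{-a/(2\alpha+1)}$.*

In Phase Aa, such a run does no better than the approximation term of (1) for a model of size $M^{1/(2\alpha+1)}$. A cooldown shrinks the middle term of the bound, but the last term depends only on the area under the schedule.

## 5 Discussion: Why Do Wrong Labels Hurt Larger Models?

This section gives intuition only. The proofs are in the appendices.

**Equilibrium is an interpolation problem.** At equilibrium, (2) requires $\bar\rho(s_i)\approx-\varepsilon\kappa^3p(s_i)^3/6$ for all $M$ rows. After multiplication by $\nu$, the left side is linear in $H^{1/2}s_i$, with coefficient norm at most $1/\tau$. The right side is nonlinear and has size $\varepsilon\kappa^3\tau^{-3}$.

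Fitting a nonlinear function on all rows uses the smallest singular directions of $SH^{1/2}$, which costs a factor $M^\alpha$ in norm. Equilibrium therefore needs $\varepsilon\kappa^3\le C\varepsilon_c$. Since $\kappa\asymp(1+\ell)^{-1}$, an increase of the risk has little effect on this condition until $\ell$ is of order one. This explains both the jump and the exponent $2/3$.

**Before equilibrium, the parameters keep moving.** While the risk is small, the mean update cannot vanish, so $\|\theta\|$ grows like $t$. A block of $n$ sketch columns picks up a fraction $\sqrt{n/M}$ of this motion. The restoring force on features with index near $n$ is at most of order $n^{-\alpha}$. The two balance at $n=J$, and later features accumulate risk $t^2J^{1-2\alpha}/M=t^2J^{-4\alpha}$.

## 6 Conclusion

When $\alpha>1/3$, the fraction of wrong labels that signSGD tolerates in the PLRF model vanishes polynomially with model size. Beyond that fraction, larger models have larger long-run risk. In Phase Aa, early stopping restores a decreasing power law, with a smaller slope and a different allocation of compute.

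## Overview of Appendix

Appendix A states the limitations. Appendix B proves Theorem 1, Appendix C proves Theorem 3, and Appendix D proves Theorem 2. The standard Gaussian and empirical-process inequalities used below are in Vershynin (2018).

## A Limitations and Future Work

We treat batch size one, without momentum or weight decay, and make no claim about Adam. Theorem 1 assumes a polynomially small learning rate and leaves a logarithmic gap for $\alpha>1/2$. Theorem 3 does not cover runs whose average risk exceeds a fixed constant. The constants in Theorems 2 and 3 come from a compactness argument, so their dependence on $\varepsilon$ is not explicit. We ran no experiments and do not estimate the model size at which the asymptotics become visible.

## B Derivation of the Long-Run Risk

**Goal.** We prove Theorem 1.

**Proof Overview.** An energy inequality for $V$ gives the upper bounds. It also shows that, in stationarity, a linear function must approximate a nonlinear one on the rows of the sketch. Lemma B.4 bounds the cost of doing so.

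### B.1 Estimates for the Sketch

**Lemma B.1.** *For large $M$, each fixed positive or negative moment of $\nu$, and each fixed positive moment of $|\tau p|$, is bounded. With probability $1-o(1)$,*

$$
cM^{-2\alpha}I\preceq K\preceq CI,\qquad \mathcal A\ge cM^{-2\alpha},\qquad \max_i\nu(s_i)\le C\Lambda^2,
$$

$$
\mathrm P_M\big[\nu\,(|\tau p|^3+|\tau p|^6+\langle s,e_1\rangle^2)\big]\le C .
$$

*Proof.* The function $\nu$ is $1/\tau$-Lipschitz and $\mathrm P\nu^2=1$. Gaussian concentration bounds its positive moments and gives $\max_i\nu(s_i)\le1+2\sqrt{\log M}/\tau$. This is at most $C\Lambda^2$, because $\tau\asymp M^{1/2-\alpha}$ for $\alpha<1/2$.

Group the coordinates into consecutive blocks of a fixed size $k$. Then $\nu^2$ is at least a constant times a convex combination of $\chi_k^2$ variables. Jensen's inequality, with $k$ large, bounds any given negative moment. Next, $\tau p=\langle s,H^{1/2}h^*\rangle/\nu$, and the numerator is Gaussian with variance in $[c_*^2,1]$. The remaining moment bounds follow, and Chebyshev's inequality gives the empirical bound.

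For deterministic $n\ge0$, Chevet's inequality and Gaussian concentration give, with probability $1-o(1)$,

$$
\|S_{>n}H^{1/2}\|\le C(n+1)^{-\alpha}+C\Big(M^{-1}\sum_{n<j\le d}j^{-2\alpha}\Big)^{1/2}. \tag{5}
$$

Taking $n=0$ bounds $K$ from above.

For the lower bounds, keep only the first $d'=\lceil r_0M\rceil$ coordinates, on which $H\succeq cM^{-2\alpha}I$. The $M$th singular value of $S_{\le d'}$ is at least $\sqrt{r_0}-1-o(1)$, which bounds $K$ from below. The row space of $S_{\le d'}$ is uniformly random in $\mathbb R^{d'}$. Its squared distance from $w^*_{\le d'}$ is therefore $(1-1/r_0+o(1))\|w^*_{\le d'}\|^2\ge c$, which bounds $\mathcal A$. ∎

We work on this event from now on.

### B.2 One-Step Inequalities

**Lemma B.2.** *For every row, every $\theta$ and every $\delta>0$,*

$$
\bar\rho F\ge\tfrac12\bar\rho^2-2\varepsilon^2\kappa^6p^6, \tag{6}
$$

$$
|F-\bar\rho-\varepsilon\phi(\kappa p)|\le(\delta+C\varepsilon^2)\,\varepsilon\kappa^3|p|^3+C_\delta\bar\rho^2. \tag{7}
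$$

*Proof.* Solving $\ell'\rho'-\ell\rho=p$ and $(1-\varepsilon)\rho+\varepsilon\rho'=\bar\rho$ gives

$$
\rho=\frac{\ell'}m\bar\rho-\frac{\varepsilon\kappa p}{1-\varepsilon},\qquad \rho'=\frac\ell m\bar\rho+\kappa p .
$$

Both coefficients of $\bar\rho$ lie in $(0,2]$. Put $F^0=\varepsilon\phi(\kappa p)-(1-\varepsilon)\phi\big(\frac{\varepsilon\kappa p}{1-\varepsilon}\big)$. Since $\phi$ is odd and increasing, $\bar\rho(F-F^0)\ge\bar\rho^2$. Since $|\phi(z)|\le|z|^3$, we have $|F^0|\le2\varepsilon\kappa^3|p|^3$. Young's inequality gives (6).

For $z,z_0\in[-1,1]$ we claim that

$$
|\phi(z)-\phi(z_0)|\le\delta|z_0|^3+C_\delta|z-z_0|^3 .
$$

Indeed, $\phi(z)/z^3$ is uniformly continuous. So the first term suffices when $|z-z_0|\le\delta'|z_0|$, for some $\delta'(\delta)>0$. Otherwise $|z|,|z_0|\le(1+1/\delta')|z-z_0|$, and the second term suffices.

Apply the claim to $(\rho',\kappa p)$. Combining it with $|\phi(\rho)|\le C|\bar\rho|^3+C\varepsilon^3\kappa^3|p|^3$ and $|\bar\rho|\le1$ proves (7). ∎

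**Lemma B.3.** *One step changes $\ell$ and $V$ by at most $C\eta_k$. With the right side evaluated at $\theta_k$,*

$$
\mathbb E[V_{k+1}-V_k\mid\theta_k]\le-\frac{\eta_k\tau}{\pi}\big(\mathcal G-C\varepsilon^2\kappa^6\tau^{-6}\big)+\frac{C\eta_k^2}{\ell}. \tag{8}
$$

*Proof.* We have $\|w_{k+1}-w_k\|_H\le\|K\|^{1/2}\eta_k\le C\eta_k$, which gives the first claim. Apply

$$
\|v+z\|\le\|v\|+\frac{\langle v,z\rangle}{\|v\|}+\frac{\|z\|^2}{2\|v\|}
$$

to $v=H^{1/2}u$ and to $v=(H^{1/2}w,1)$. By (2) and (3), the linear terms have mean $-\frac2\pi\eta_k\tau\,\mathrm P_M(\nu\bar\rho F)$. The quadratic terms are at most $C\eta_k^2/\ell$. Now use (6) and Lemma B.1. ∎

### B.3 The Cost of Fitting the Arcsine

Let $\Psi$ consist of the functions $\psi(z)=z^3/6+\sum_{k\ge2}\upsilon_k\phi_kz^{2k+1}$ with all $\upsilon_k\in[0,1]$. Set $f_\psi=\tau^3\nu\,\psi(p)$.

**Lemma B.4.** *With probability at least $0.998$ for large $M$, every $\psi\in\Psi$ and $\xi\in\mathbb R^d$ satisfy*

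$$
\mathrm P_M\big|f_\psi+\langle s,H^{1/2}\xi\rangle\big|\ge c-CM^{-\alpha}\|\xi\| .
$$

*Proof.* **Population bound.** Uniformly in $\psi$, we have $|f_\psi|\asymp|\langle s,H^{1/2}h^*\rangle|^3/\nu^2$. Write $s=s^\perp+zv_0$, where $v_0$ is the unit vector along $H^{1/2}h^*$ and $z\sim\mathcal N(0,1)$ is independent of $s^\perp$.

The mean of $\nu(s^\perp)^2$ is at least $1-\tau^{-2}\ge c$. By the Paley–Zygmund and Markov inequalities, $\nu(s^\perp)\in[2z_0,C]$ with probability at least $c$, for a constant $z_0>0$. For such $s^\perp$, we have $|f_\psi|\asymp|z|^3$ on $[-z_0,z_0]$.

Let $g$ be affine in $z$, and put $I=\int_{-z_0}^{z_0}|f_\psi+g|\,dz$. For $0<r\le z_0$, affine functions obey $\int_{-z_0}^{z_0}|g|\le Cr^{-2}\int_{-r}^r|g|$. Hence

$$
c\le\int_{-z_0}^{z_0}|f_\psi|\,dz\le I+Cr^{-2}(I+Cr^4).
$$

A small constant $r$ gives $I\ge c$. It follows that $\mathrm P|f_\psi+\langle s,v\rangle|\ge c_0>0$ for all $\psi$ and $v$.

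**The first $n=\lfloor c_1M\rfloor$ coordinates.** Since $\mathrm P|f_\psi|\le C$, we can choose a constant $C_0$ such that $\mathrm P|f_\psi+\langle s,v\rangle|\ge\mathrm P|f_\psi|+c_0$ whenever $\|v\|=C_0$. Symmetrization and contraction give

$$
\mathbb E_S\sup_{\psi\in\Psi,\ v\in\mathbb R^n,\ \|v\|\le C_0}\Big|(\mathrm P_M-\mathrm P)|f_\psi+\langle s,v\rangle|\Big|\le C\big(C_0\sqrt{n/M}+M^{-1/2}\big).
$$

Here the supremum over $\psi$ is bounded term by term, using $\sum_k\phi_k\|\tau^3\nu p^{2k+1}\|_{L^2(\mathrm P)}\le C$.

For small $c_1$, the supremum is at most $c_0/2$ with probability $0.999$. On this event, the convex function $v\mapsto\mathrm P_M|f_\psi+\langle s,v\rangle|$ is at least $c_0/2$ on the ball. On the boundary sphere it is at least its value at zero. By convexity it is at least $c_0/2$ on all of $\mathbb R^n$.

**The remaining coordinates.** By Cauchy–Schwarz and (5), they change the empirical mean by at most $\|S_{>n}H^{1/2}\xi\|\le CM^{-\alpha}\|\xi\|$. ∎

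### B.4 Upper Bounds in Theorem 1

Write $\eta=\sqrt M\gamma_0$, and let $P$ project onto the row space of $SH^{1/2}$. The component of $H^{1/2}u$ orthogonal to this space has squared norm $\mathcal A$. So if $\ell^2\ge2\mathcal A$, then $\|P\zeta\|\ge(1-\varepsilon)/\sqrt2-\varepsilon\ge1/4$. In that case

$$
\mathcal G\ge\frac{\|SH^{1/2}\zeta\|^2}{\tau^2\max_i\nu(s_i)}\ge\frac{cM^{-2\alpha}}{\tau^2\Lambda^2}=c\,\tau^{-6}(\varepsilon_c/\Lambda)^2 .
$$

Set $\ell_+=\sqrt{2\mathcal A}$ in case (a). In case (b), set $\ell_+=C(\Lambda\varepsilon/\varepsilon_c)^{1/3}\ge\sqrt{2\mathcal A}$ with $C$ large. In either case, when $\ell\ge\ell_+$, the term $C\varepsilon^2\kappa^6\tau^{-6}$ in (8) is at most $\mathcal G/2$.

Recall that $V\le\ell$, $\mathcal A\ge cM^{-2\alpha}$ and $\gamma_0\le M^{-C}$. We obtain

$$
\mathbb E[V_{k+1}-V_k\mid\theta_k]\le-\eta\omega\quad\text{on }\{V_k\ge\ell_+\},\qquad \omega=c\,\tau^{-1}\Lambda^{-2}M^{-2\alpha}.
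$$

Following Hajek (1982), put $\lambda=c\omega/\eta$ and $Y_k=\mathbb Ee^{\lambda(V_k-\ell_+)}$. The increment bound and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ give

$$
Y_{k+1}\le(1-c\omega^2)Y_k+e.
$$

Consequently $\limsup_k\mathbb E(V_k-\ell_+)_+\le C\eta\omega^{-3}\le\ell_+$, again because $\gamma_0\le M^{-C}$. Since $\ell\le2V$, both upper bounds follow.

### B.5 Lower Bounds in Theorem 1

The lower bound in (a) holds by definition of $\mathcal A$. Consider (b).

Every sign vector has positive probability at each step, because $K\succ0$ and a wrong label has full support. So $(\theta_k)$ is an irreducible Markov chain of period two on the lattice generated by $\gamma_0\{\pm1\}^M$. Sublevel sets of $\ell$ contain finitely many lattice points, and $\mathbb E\ell_k$ is bounded by Section B.4. The chain is therefore positive recurrent.

Let $\Pi$ be its stationary law, and write $\Pi g$ for the mean of $g$ under it. The average of the laws of $\theta_N$ and $\theta_{N+1}$ converges to $\Pi$. Fatou's lemma and the increment bound give

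$$
\Pi\ell<\infty,\qquad \liminf_N\mathbb E\ell_N\ge\Pi\ell-C\eta. \tag{9}
$$

In particular, $\theta$ and $V$ are $\Pi$-integrable. Stationarity in (2) and (8) yields

$$
\Pi F(s_i)=0\ \text{ for all }i,\qquad \Pi\mathcal G\le C\varepsilon^2\tau^{-6}\,\Pi\kappa^6+C\eta/\sqrt{\mathcal A}. \tag{10}
$$

Let $Z=\varepsilon\,\Pi\kappa^3$. Because $\kappa\le1$, we have $\varepsilon\,\Pi\phi(\kappa p)=Z\psi(p)$ for some $\psi\in\Psi$. Also $\tau^3\nu\,\Pi\bar\rho=\tau^2\langle s,H^{1/2}\Pi\zeta\rangle$. Lemma B.4 with $\xi=\tau^2\Pi\zeta/Z$ gives

$$
cZ-C\varepsilon_c\le\tau^3\,\mathrm P_M\big(\nu\,|\Pi\bar\rho+Z\psi(p)|\big).
$$

By (7), (10) and Lemma B.1, the right side is at most

$$
C(\delta+\varepsilon^2)Z+C_\delta\tau^3\Pi\mathcal G\le(C\delta+C_\delta\varepsilon)Z+C_\delta\tau^3\eta/\sqrt{\mathcal A}.
$$

Choose $\delta$ small and then $\varepsilon_0$ small, so that the first term is absorbed on the left. The second is at most $\varepsilon_c$ when $\gamma_0\le M^{-C}$. Hence $Z\le C\varepsilon_c$, and Jensen's inequality gives

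$$
(1+\Pi\ell)^{-3}\le\Pi\big[(1+\ell)^{-3}\big]\le C\varepsilon_c/\varepsilon .
$$

For $\varepsilon\ge C\varepsilon_c$, this implies $\Pi\ell\ge c(\varepsilon/\varepsilon_c)^{1/3}$. Together with (9), it proves Theorem 1. ∎

## C Derivation of the Lower Bound for General Schedules

**Goal.** We prove Theorem 3. From now on $\alpha>1/2$, so $\tau\asymp1$. Until Section C.4, the constants $c,C$ do not depend on $\varepsilon$.

**Proof Overview.** With large steps, fluctuations of the iterate could conceivably cancel the drift caused by wrong labels. We show that this would force the error direction to concentrate near a fixed hyperplane, which it cannot do. Hence $\|\mathbb E\theta_N\|$ grows linearly in $t$. We then transfer this growth to a block of features.

### C.1 The Update in Feature Space

We have

$$
w_{k+1}=w_k-\eta_k\sigma_kX(x_k),\qquad X(x)=\mathrm P_M\big(s\operatorname{sign}\langle s,x\rangle\big).
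$$

Write $X=\bar X+\Delta$, where $\bar X(x)=\mathbb E_SX(x)=\sqrt{2/\pi}\,x/\|x\|$. For each fixed $v$,

$$
\mathbb E_S\langle\Delta(x),v\rangle^2\le\|v\|^2/M,\qquad \mathbb E_x|\langle\bar X,v\rangle|\asymp\|v\|_H. \tag{11}
$$

The first bound is the variance bound for an average. For the second, $\|x\|$ has the law of $\tau\nu$, so Lemma B.1 bounds $\mathbb E\|x\|^{\pm2}$. Cauchy–Schwarz gives the upper bound. The lower bound follows from

$$
(\mathbb E|\langle x,v\rangle|)^2\le\mathbb E\big[|\langle x,v\rangle|/\|x\|\big]\ \mathbb E\big[|\langle x,v\rangle|\,\|x\|\big].
$$

In this appendix, $\Pi$ is the law of $(k,\theta_k)$ when $k<N$ is drawn with probability $\eta_k/t$. Thus $\Pi\ell=\bar R_N^{1/2}$. For measurable $Q:\mathbb R^d\to[-1,1]$, define

$$
g_Q(s)=\mathbb E_x[Q(x)\operatorname{sign}\langle s,x\rangle],\qquad \vartheta_Q=M^{-1/2}(g_Q(s_i))_{i\le M}.
$$

For the particular choice $Q(x)=t^{-1}\sum_{k<N}\eta_k\mathbb E[\sigma_k\mid x_k=x]$,

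$$
g_Q=\tfrac2\pi\Pi F,\qquad \mathbb E\theta_N=-t\vartheta_Q,\qquad \mathbb Ew_N=-t\,\mathbb E_x[QX]. \tag{12}
$$

This $Q$ depends on $S$, so our estimates for the sketch will be uniform in $Q$.

Let $q=e_1-2^\beta e_2$, which is orthogonal to $w^*$.

**Lemma C.1.** *On an event of probability $1-o(1)$, the following holds. For every $\delta_1>0$ there is $\delta_2>0$ such that, for large $M$ and all $k\ge1$,*

$$
\mathbb P\big(|\langle u_k,q\rangle|\le\delta_2\eta_{k-1}\big)\le\delta_1 .
$$

*In particular, $\mathbb E\ell_N\ge c\eta_{N-1}$.*

*Proof.* By (11), $\mathbb E_x\langle\Delta,q\rangle^2\le M^{-1/2}$ with probability $1-o(1)$. As $d\to\infty$, the variable $\langle x,q\rangle/\|x\|$ converges almost surely to its infinite-dimensional version. That version has no atoms: given the other coordinates, it takes each value for at most two values of the first.

Hence the distribution function of $\langle X,q\rangle$ converges uniformly to a continuous one. Given the past, the event in question confines $\langle X(x_{k-1}),q\rangle$ to two intervals of length $2\delta_2$, one for each value of $\sigma_{k-1}$. This proves the first claim. The second follows from $|\langle u,q\rangle|\le C\ell$. ∎

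### C.2 The Drift Does Not Cancel

For a probability measure $\mu$ on the unit ball, let $T_\mu(v)=\int\arcsin\langle v,z\rangle\,d\mu(z)$. The next lemma is a high-dimensional variant of the classical injectivity of the hemispherical transform on odd measures.

**Lemma C.2.** *Let $\varphi:\mathbb R^2\to\mathbb R$ be continuous and odd, and let $\delta_0>0$. There is $\delta_3>0$ such that, for all large $d$ and all $\mu$,*

$$
\int\varphi(z_1,z_2)\,d\mu\ge\delta_0\quad\Longrightarrow\quad \mathrm P\big[T_\mu(\hat s)^2\big]\ge\delta_3 .
$$

*Proof.* Otherwise there are $d_n\to\infty$ and measures $\mu_n$ satisfying the hypothesis, with $\mathrm P[T_{\mu_n}(\hat s)^2]\to0$. The unit ball of $\ell_2$ is compact and metrizable in its weak topology. Along a subsequence, $\mu_n$ therefore converges to a measure $\mu$ on it, and $\int\varphi\,d\mu\ge\delta_0$.

The functions $T_{\mu_n}$ converge pointwise to $T_\mu$ and are equicontinuous in norm. Since $\sum_jj^{-2\alpha}<\infty$, the vector $\hat s$ converges almost surely in norm to its infinite-dimensional version. That version has full support on the unit sphere. Bounded convergence and continuity now show that $T_\mu$ vanishes on the sphere.

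Take $v\in\operatorname{span}(e_1,e_2)$ with $\|v\|<1$. Evaluate $T_\mu$ at $v+\sqrt{1-\|v\|^2}\,e_j$ and let $j\to\infty$. Dominated convergence gives $T_\mu(v)=0$. All odd Taylor coefficients of arcsine are nonzero, so scaling $v$ shows that every odd moment of $\langle v,z\rangle$ vanishes. The bounded vector $(z_1,z_2)$ thus has a symmetric law. This gives $\int\varphi\,d\mu=0$, a contradiction. ∎

**Lemma C.3.** *For fixed $\varepsilon\in(0,\varepsilon_0]$ there is $c_\varepsilon>0$ with the following property. With probability $1-o(1)$, every admissible run with $\Pi\ell\le c_\varepsilon$ and $t\ge\varepsilon^{-4}$ satisfies $\|\mathbb E\theta_N\|\ge c_\varepsilon t$.*

*Proof.* Put $\Gamma=\varepsilon^{-2}$. For a $\delta\in(0,1)$ chosen below, let

$$
\varphi(z)=z_1^3\,\big(1-|z_1-2^{\alpha+\beta}z_2|/\delta\big)_+ .
$$

We first show that $\Pi|\varphi(h)|\le C\varepsilon^2$.

**Steps with $\ell\ge\Gamma\eta_k$.** Let $W_k=(V_k^2+\Gamma^2\eta_k^2)^{1/2}$, with $\eta_N:=\eta_{N-1}$. Writing $D=V_{k+1}-V_k$, concavity of the square root gives

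$$
W_{k+1}-W_k\le\Gamma(\eta_{k+1}-\eta_k)_++\frac{2V_kD+D^2}{2W_k}.
$$

Apply Lemma B.3, with $V_k\le\ell_k$ and $W_k\ge\Gamma\eta_k$, to get

$$
\mathbb E[W_{k+1}-W_k\mid\theta_k]\le\Gamma(\eta_{k+1}-\eta_k)_+-c\eta_k\frac{V_k}{W_k}\mathcal G+C\varepsilon^2\eta_k .
$$

We have $W_0\le1+\Gamma$, and $V_k/W_k\ge1/\sqrt5$ when $\ell_k\ge\Gamma\eta_k$. Summing over $k$ and using admissibility gives

$$
\Pi\big[\mathcal G\,\mathbf 1_{\ell\ge\Gamma\eta_k}\big]\le C(\varepsilon^2+\Gamma/t)\le C\varepsilon^2 .
$$

The vector $\mathrm P_M(\langle s,e_1\rangle H^{1/2}s)$ has mean $e_1$ and mean squared error $O(1/M)$. So with probability $1-o(1)$, uniformly in $\theta$,

$$
\zeta_1=\tau\,\mathrm P_M(\langle s,e_1\rangle\nu\bar\rho)+o(1).
$$

Cauchy–Schwarz and Lemma B.1 give $\zeta_1^2\le C\mathcal G+o(1)$. Since $|\varphi(h)|\le h_1^2\le C\zeta_1^2+C\varepsilon^2$, these steps contribute at most $C\varepsilon^2$ for large $M$.

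**Steps with $\ell<\Gamma\eta_k$.** By admissibility, $k=0$ and the indices with $\eta_k>2\eta_{k-1}$ have total $\Pi$-mass at most $2/t$. For the other indices, note that $h_1-2^{\alpha+\beta}h_2=\langle u,q\rangle/\ell$. So $\varphi(h)\ne0$ forces $|\langle u_k,q\rangle|\le2\delta\Gamma\eta_{k-1}$. By Lemma C.1, we can choose $\delta=\delta(\varepsilon)$ so that this has probability at most $\varepsilon^2$. Hence $\Pi|\varphi(h)|\le C\varepsilon^2$.

**Wrong labels.** The map $v\mapsto v/\sqrt{1+\|v\|^2}$ is 1-Lipschitz, so $\|h'-h^*/\sqrt2\|\le\ell$. Moreover, $\varphi(h^*/\sqrt2)=(c_*/\sqrt2)^3$, and $\varphi$ is $C/\delta$-Lipschitz on the ball. Thus $\Pi\varphi(h')\ge c$ if $c_\varepsilon$ is small enough.

Let $\mu$ be the mixture of the $\Pi$-laws of $h$ and $h'$, with weights $1-\varepsilon$ and $\varepsilon$. For small $\varepsilon_0$,

$$
\int\varphi\,d\mu\ge c\varepsilon-C\varepsilon^2\ge c\varepsilon/2 .
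$$

Since $T_\mu(\hat s)=\Pi F(s)$, Lemma C.2 and (12) bound $\mathrm Pg_Q^2$ below by a positive constant depending on $\varepsilon$. Finally, for independent $x,x'$,

$$
\sup_Q|(\mathrm P_M-\mathrm P)g_Q^2|\le\mathbb E_{x,x'}\big|(\mathrm P_M-\mathrm P)(\operatorname{sign}\langle s,x\rangle\operatorname{sign}\langle s,x'\rangle)\big| .
$$

The right side has $S$-expectation at most $M^{-1/2}$. As $\|\mathbb E\theta_N\|^2=t^2\,\mathrm P_Mg_Q^2$, the lemma follows after decreasing $c_\varepsilon$. ∎

### C.3 From Parameter Growth to Risk

We use the matrix deviation inequality (Liaw et al., 2017). For an $n\times M$ standard Gaussian matrix $G$ and a bounded set $T\subset\mathbb R^M$, it states that

$$
\mathbb E\sup_{v\in T}\big|\|Gv\|-\sqrt n\|v\|\big|\le C\,\mathbb E_{\xi\sim\mathcal N(0,I_M)}\sup_{v\in T}|\langle\xi,v\rangle| . \tag{13}
$$

**Lemma C.4.** *Let $n=n(M)\to\infty$ with $2n\le d$, and let $B=\{n+1,\dots,2n\}$. With probability $1-o(1)$, uniformly in $Q$,*

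$$
\|S_B^{\mathsf T}\vartheta_Q\|\ge\sqrt{n/M}\,\big(\|\vartheta_Q\|-o(1)\big)-Cn^{-\alpha}.
$$

*Proof.* Put $x^\circ=x-x_B$ and $\vartheta_Q^\circ=M^{-1/2}\mathbb E_x[Q(x)\operatorname{sign}(Sx^\circ)]$. The set of all $\vartheta_Q^\circ$ is independent of $S_B$, and

$$
\mathbb E_\xi\sup_Q|\langle\xi,\vartheta_Q^\circ\rangle|\le M^{-1/2}\,\mathbb E_{\xi,x}|\langle\xi,\operatorname{sign}(Sx^\circ)\rangle|\le1 .
$$

By (13) and Markov's inequality, with probability $1-o(1)$ and uniformly in $Q$,

$$
\|S_B^{\mathsf T}\vartheta_Q^\circ\|=\sqrt{n/M}\,\big(\|\vartheta_Q^\circ\|+o(1)\big).
$$

It remains to restore the block. Let $D(s,x)=\operatorname{sign}\langle s,x\rangle-\operatorname{sign}\langle s,x^\circ\rangle$. Then

$$
\pi_n:=\mathbb P_{s,x}(D\ne0)=\tfrac1\pi\,\mathbb E\arcsin(\|x_B\|/\|x\|)\le Cn^{1/2-\alpha}=o(1).
$$

First, $\sup_Q\|\vartheta_Q-\vartheta_Q^\circ\|^2\le\mathbb E_x\mathrm P_MD^2$, which has $S$-expectation $4\pi_n$.

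Second, $S_B^{\mathsf T}(\vartheta_Q-\vartheta_Q^\circ)=\mathbb E_x[QY]$, where $Y(x)=\mathrm P_M(s_BD)$. We have $\mathbb E_SY=\bar X_B$, and by Cauchy–Schwarz,

$$
\mathbb E_S\mathbb E_x\|Y-\bar X_B\|^2\le\frac4M\,\mathbb E\big[\|s_B\|^2\mathbf 1_{D\ne0}\big]\le\frac{Cn\sqrt{\pi_n}}{M}=o(n/M).
$$

Lastly, (11) gives $\|\mathbb E_x[Q\bar X_B]\|\le Cn^{-\alpha}$. Markov's inequality and the triangle inequality finish the proof. ∎

### C.4 Combining the Bounds

Lemma C.1 supplies the term $\eta_{N-1}^2$ in Theorem 3. For any block $B=\{n+1,\dots,2n\}$, Jensen's inequality gives

$$
\mathbb E\ell_N\ge(2n)^{-\alpha}\,\|(\mathbb Ew_N)_B-w_B^*\|,\qquad\text{where }\|w_B^*\|\asymp n^{1/2-\beta}=n^{b/2-\alpha}. \tag{14}
$$

**Long runs: $t\ge C_2J^{b/2}$.** Take $n=\lceil C_1J\rceil$, so that $\sqrt{n/M}\ge\sqrt{C_1}\,J^{-\alpha}$. Since $\bar R_N\le c$ and $t\ge\varepsilon^{-4}$ for large $M$, Lemma C.3 gives $\|\vartheta_Q\|\ge c_\varepsilon$.

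Choose $C_1$ large in terms of $c_\varepsilon$. Lemma C.4 and (12) then give $\|(\mathbb Ew_N)_B\|\ge tJ^{-\alpha}$. Choose $C_2\ge1$ large enough that this is at least $2\|w_B^*\|$. By (14) and $a+b=4\alpha$,

$$
\mathbb E\ell_N\ge c\,tJ^{-2\alpha}\ge c\,(1+t)^{-a/b}.
$$

**Short runs: $t<C_2J^{b/2}$.** For dyadic $n\le J\log M$, put $q_n=w_B^*/\|w_B^*\|$. By (11), the bounds $\mathbb E_x\langle\Delta,q_n\rangle^2\le n^{-2\alpha}$ all hold, except with probability at most $\sum_nn^{2\alpha}/M=o(1)$. On this event, (11) and (12) give

$$
|\langle\mathbb Ew_N,q_n\rangle|\le Ctn^{-\alpha}.
$$

Take the least dyadic $n\ge C_3(1+t)^{2/b}$, which is $O(J)$. For large $C_3$, the last bound is at most $\|w_B^*\|/2$. By (14),

$$
\mathbb E\ell_N\ge cn^{-a/2}\ge c\,(1+t)^{-a/b}\ge c\,tJ^{-2\alpha}.
$$

In both cases $\mathbb E\ell_N\ge cJ^{-a/2}$ as well. This proves Theorem 3. ∎

## D Derivation of the Loss Formula

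**Goal.** We prove Theorem 2. Here $\eta=\sqrt M\gamma_0\le1$ and $t=N\eta$.

### D.1 Lower Bound

There is nothing to prove unless $\bar R_N$ is below a small constant. In that case $N\ge2$, because $\ell_0=1$. Each integer $n\in[N/2,N)$ has $\bar R_n\le4\bar R_N$, so Theorem 3 applies to the first $n$ steps. It gives

$$
\mathbb E\ell_n\ge c\big[(1+t)^{-a/b}+\eta+tJ^{-2\alpha}\big].
$$

There are at least $N/3$ such $n$. Averaging proves the lower bound for every $\beta<\alpha+1/2$.

### D.2 Upper Bound

Let $\beta<1/2$. We may assume $t\ge1$, since otherwise the right side of (4) equals one. By (11) and Markov's inequality, with probability at least $0.998$,

$$
\mathbb E_x\|\Delta_{\le J}\|^2\le CJ/M=CJ^{-2\alpha},\qquad \mathbb E_x\|\Delta_{>J}\|_H^2\le CJ^{1-2\alpha}/M=CJ^{-4\alpha}. \tag{15}
$$

Set $n=\min\{d,\lceil t^{2/b}\rceil\}$. Then $\|w^*_{\le n}\|^2\le Ct^{1-a/b}$ and $\|w^*_{>n}\|_H\le Ct^{-a/b}$. We run the usual subgradient argument against a moving comparison point that absorbs the tail of $\Delta$:

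$$
z_k=w^*_{\le n}-\eta\sum_{j<k}\sigma_j\Delta_{>J}(x_j),\qquad v_k=w_k-z_k .
$$

For $k\le N$, these satisfy

$$
v_{k+1}=v_k-\eta\sigma_k(\bar X+\Delta_{\le J})(x_k),\qquad \mathbb E\|z_k-w^*\|_H\le C\big(t^{-a/b}+tJ^{-2\alpha}\big).
$$

For a correct label, $\sigma_k\langle\bar X,u_k\rangle=|\langle\bar X,u_k\rangle|$. For a wrong label it is at least $-|\langle\bar X,u_k\rangle|$. Since $v_k=u_k-(z_k-w^*)$, (11) gives

$$
\mathbb E[\sigma_k\langle\bar X(x_k),v_k\rangle\mid\text{past}]\ge c\,\ell_k-C\|z_k-w^*\|_H .
$$

Expand $\|v_{k+1}\|^2$. The quadratic term has mean at most $C\eta^2$. By (15), the cross term containing $\Delta_{\le J}$ has conditional mean at most

$$
C\eta J^{-\alpha}\|v_k\|\le\|v_k\|^2/N+C\eta\,tJ^{-2\alpha}.
$$

Therefore

$$
\mathbb E\|v_{k+1}\|^2\le(1+1/N)\,\mathbb E\|v_k\|^2-c\eta\,\mathbb E\ell_k+C\eta\big(t^{-a/b}+\eta+tJ^{-2\alpha}\big).
$$

Divide by $(1+1/N)^{k+1}\in[1,e]$ and sum over $k<N$. Using $\|v_0\|^2\le Ct^{1-a/b}$, we obtain

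$$
\bar R_N^{1/2}=\frac1N\sum_{k<N}\mathbb E\ell_k\le C\big(t^{-a/b}+\eta+tJ^{-2\alpha}\big).
$$

Squaring proves Theorem 2. ∎
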